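\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\stirlingii}{\genfrac{\{}{\}}{0pt}{}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}
\newcommand{\gmin}{\gamma_{\mathrm{min}}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Linear Decay under Prescribed-Time Control:\\ A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this letter, the triangular stability theorem of Shakouri and Assadian is reduced, by a diagonal scaling, to locating the roots of one explicit polynomial. This gives a short proof, under a weaker tuning condition, in each of three cases: the input gain equals its known lower bound, the design poles are real, or the system order is at most four. The unrestricted theorem is false. Counterexamples are given for every order of five or more and every gain above the lower bound. Throughout, the overshoot constant may depend on the prescribed time, and the onset of the attractivity bound may depend on the solution. Neither dependence can be removed in general.
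\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{rescribed-time} controllers (PTCs) use growing gains to bring the state of a system to zero at a moment chosen in advance. For uncertain normal form systems, such designs go back to Song et al. \cite{song}. Shakouri and Assadian \cite{sa} built an explicit PTC from an arbitrary Hurwitz companion matrix. Their main theorem asserts that the state norm then lies below a line that reaches zero at the prescribed time, in spite of a matched disturbance and a constant input gain known only from below.

The argument in \cite{sa} passes to an infinite time scale and back. It uses both kinds of Stirling matrices, norm estimates for Hadamard products, and a series expansion of a comparison solution. The same authors later placed the controller in a general framework based on Fa\`a di Bruno's formula \cite{sa2}. The method closest to ours is due to Chitour et al. \cite{chitour}, who simplified the analysis of \cite{song} by dividing each state by a power of the remaining time. We borrow their scaling, their use of a quadratic Lyapunov function for the scaled state, and their observation that a bound on this state also bounds the input. They construct particular gains, which tolerate even a time-varying input gain. Their result does not decide whether the gains of \cite{sa} work.

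In this letter, that question is answered by computing the spectrum of the scaled closed loop. The theorem of \cite{sa} cannot be proved as printed, since it fails for every order $n\geq5$ whenever the input gain exceeds its lower bound. We prove it for all other pairs of order and gain, and for all orders and admissible gains when the design poles are real. The quantifiers in the definitions of \cite{sa} also need an adjustment, explained in Remark~\ref{rem:quant}. The proof consists of one eigenvector computation, a root test, and one Lyapunov inequality. It weakens the first tuning condition of \cite{sa} and does not use the second.

\section{Preliminaries}
This section fixes the terminology and recalls the classical facts used later.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{I}_n$ for the identity matrix, and $e_i$ for its $i$th column. The extreme eigenvalues of a symmetric matrix $R$ are $\lmin(R)$ and $\lmax(R)$. A polynomial or matrix is \emph{Hurwitz} if all its roots or eigenvalues have negative real parts. Solutions of differential equations are locally absolutely continuous. As in \cite{sa}, their local existence is presupposed. Uniqueness is not needed.

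\subsection{Stability Notions}
Let $\tau>0$ be the prescribed time, let $x_0=x(0)$, and put $\Lambda(t/\tau)=\max\{1-t/\tau,0\}$.

\begin{definition}[cf. \cite{sa}]
\label{def:1}
A system is called
\begin{enumerate}
\item \emph{globally triangularly attractive}, if there is $\varsigma>0$ such that each solution satisfies, for some $t_0<\tau$,
\begin{equation}
\label{eq:attr}
\|x(t)\|\leq\varsigma\Lambda(t/\tau),\quad t_0\leq t<\tau;
\end{equation}
\item \emph{globally triangularly stable}, if there is $\sigma>1$ such that each solution satisfies
\begin{equation}
\label{eq:stab}
\|x(t)\|\leq\sigma\|x_0\|\Lambda(t/\tau),\quad t\geq0.
\end{equation}
\end{enumerate}
\end{definition}

\begin{remark}
\label{rem:quant}
Read literally, the definitions in \cite{sa} also require $\sigma$ to be independent of $\tau$, and $t_0$ to be independent of $x_0$ and $\tau$. The estimates in \cite{sa} do not give this, and it is impossible in general. If $\dot x_1=x_2$ and $x_0=e_1$, then \eqref{eq:stab} forces $1\leq\int_0^\tau|x_2|\,dt\leq\sigma\tau/2$ under any controller. For a linear closed loop, $x_0\mapsto x(t_0)$ is an invertible linear map, so no pair $(\varsigma,t_0)$ serves all $x_0$. The remaining uniformity asked for in \cite{sa}, that of $\varsigma$ in $\tau$, is part of Theorem~\ref{th:1}.
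\end{remark}

\subsection{Stirling Numbers}
The Stirling numbers of the second kind are characterized by $y^j=\sum_{i=0}^j\stirlingii{j}{i}y(y-1)\cdots(y-i+1)$ \cite{comtet}. In particular, $\stirlingii{j}{j}=1$, and $\stirlingii{j}{0}=0$ for $j\geq1$. Setting $y=-s/\alpha$ gives
\begin{equation}
\label{eq:stir}
s^j=\sum_{i=0}^j\stirlingii{j}{i}(-\alpha)^{j-i}q_i(s),\quad q_i(s)=\prod_{l=0}^{i-1}(s+l\alpha),
\end{equation}
where $q_0=1$. This polynomial identity also holds at $\alpha=0$.

\subsection{Routh--Hurwitz Test}
A polynomial $\sum_ib_is^i$ with positive coefficients is Hurwitz if its degree is at most two. In degrees three and four, it is Hurwitz if and only if, respectively,
\begin{equation}
\label{eq:rh}
b_1b_2>b_0b_3,\qquad b_2-\frac{b_0b_3}{b_1}>\frac{b_4b_1}{b_3}.
\end{equation}
In any degree, suppose that the first column of the Routh array of a real polynomial has no zero. Then no root lies on the imaginary axis, and the number of roots with positive real part equals the number of sign changes in that column \cite[Ch.~XV]{gantmacher}.

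\section{Main Results}
The plant studied in \cite{sa} is
\begin{equation}
\label{eq:sys}
\left\{\begin{array}{lcl}
\dot x_i&=&x_{i+1},\quad i=1,\dots,n-1,\\
\dot x_n&=&f(x,u,t)+\gamma g(t)u,
\end{array}\right.
\end{equation}
with a scalar input $u$, a known function $g(t)\neq0$, an unknown function $f$, and an unknown constant $\gamma$.

\begin{assumption}
\label{ass:1}
The bounds $|f(x,u,t)|\leq\phi\|x\|+\phi_0$ and $\gamma\geq\gmin$ hold with constants $\phi,\phi_0\geq0$ and $\gmin>0$.
\end{assumption}

Choose a real Hurwitz polynomial
\[
p(s)=s^n-\sum_{j=1}^nc_js^{j-1},
\]
whose roots we call the design poles. Let $E$ be its companion matrix with last row $[c_1,\dots,c_n]$, and let $P>0$ solve $E^TP+PE=-2\mathbb{I}_n$. For $\alpha>0$ and $t<\tau$, the PTC of \cite{sa} is $u=\pi(x,t,\tau)/(\gmin g(t))$, where
\begin{equation}
\label{eq:pi}
\begin{split}
\pi={}&\sum_{j=1}^n\sum_{i=1}^{j}\stirlingii{j-1}{i-1}\frac{c_j}{\alpha^{n-j+1}}\frac{(-1)^{j-i}}{(\tau-t)^{n-i+1}}x_i\\
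&-\sum_{j=2}^{n}\stirlingii{n}{j-1}\frac{(-1)^{n-j+1}}{(\tau-t)^{n-j+1}}x_j.
\end{split}
\end{equation}
This formula is singular at $\tau$, and we set $u=0$ for $t\geq\tau$.

\begin{theorem}
\label{th:1}
Let Assumption~\ref{ass:1} hold, and let
\begin{equation}
\label{eq:alpha}
0<\alpha\leq\min\left\{\bar\alpha,\frac1\tau\right\},\qquad\bar\alpha=\frac{1}{2n\lmax(P)}.
\end{equation}
Suppose that \emph{(a)} $\gamma=\gmin$, or \emph{(b)} all roots of $p$ are real, or \emph{(c)} $n\leq4$. Then system \eqref{eq:sys} under the PTC \eqref{eq:pi} is
\begin{enumerate}
\item globally triangularly attractive;
\item globally triangularly stable, if $\phi_0=0$.
\end{enumerate}
Moreover, $\varsigma$ can be chosen independently of $\tau$ and $\alpha$, and $\pi$ is bounded on $[0,\tau)$ along each solution.
\end{theorem}

\begin{remark}
Theorem~1 of \cite{sa} omits the alternatives (a)--(c). For item 1 it assumes
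\begin{equation}
\label{eq:old1}
\alpha<\min\left\{\frac{1}{n\lmax(P)+n!\,\nu},\frac1\tau\right\},\quad\nu=\frac{\lmax^2(P)}{\lmin(P)},
\end{equation}
and for item 2 it assumes in addition
\begin{equation}
\label{eq:old2}
\alpha\leq\frac{1}{1+n!\,\nu(\tau\phi+1)}.
\end{equation}
Since $n!\,\nu\geq n\lmax(P)$, condition \eqref{eq:old1} implies \eqref{eq:alpha}. We do not need \eqref{eq:old2}, so the tuning requires no knowledge of $\phi$.

For $n=1$, Remark~\ref{rem:quant} does not exclude a $\sigma$ independent of $\tau$, and \eqref{eq:old2} does supply one. Indeed, $\nu=1/|c_1|$, so $|c_1|/\alpha\geq\tau\phi+1$. With $\phi_0=0$, this gives $x\dot x\leq-x^2/(\tau-t)$, and hence $|x|\leq|x_0|\Lambda(t/\tau)$.
\end{remark}

The next theorem describes what happens outside cases (a)--(c). Put $\theta=1-\gmin/\gamma\in[0,1)$ and
\begin{equation}
\label{eq:chi}
\chi(\lambda)=p(\lambda-n\alpha)-\theta\prod_{j=1}^n(\lambda-j\alpha).
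\end{equation}

\begin{theorem}
\label{th:2}
Consider system \eqref{eq:sys} under the PTC \eqref{eq:pi}, with $\gamma\geq\gmin>0$.
\begin{enumerate}
\item Let $0<\alpha\leq1/\tau$. If $\chi$ is Hurwitz, then items 1 and 2 of Theorem~\ref{th:1} hold for every $f$ satisfying Assumption~\ref{ass:1}. Otherwise, triangular attractivity fails for some $f=f(t)$ with $|f|\leq1$.
\item For every $n\geq5$ and $\gamma>\gmin$, there is a Hurwitz $p$ with the following property. For $f=0$, every $\tau>0$, and all sufficiently small $\alpha>0$, some solution is unbounded on $[0,\tau)$.
\end{enumerate}
\end{theorem}

All small $\alpha$ satisfy \eqref{eq:old1} and \eqref{eq:old2}. Thus, for a given order and gain, the assertion of \cite[Theorem~1]{sa}, in the sense of Definition~\ref{def:1}, is true \emph{if and only if} $n\leq4$ or $\gamma=\gmin$.

\begin{example}
The two designs simulated in \cite{sa} have $p=(s+1)^2$ and $p=(s+1)^4$. By case (b), both work for every $\gamma\geq\gmin$. In the first, $\lmax(P)=2+\sqrt2$, so $\bar\alpha\approx0.073$, whereas \eqref{eq:old1} requires $\alpha<0.0215$.
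\end{example}

\begin{example}
Let $\gamma=2\gmin$, $f=0$, and
\[
p(s)=s^5+s^4+10s^3+8s^2+24s+15.
\]
The first Routh column of $p$ is $1,1,2,\frac72,\frac37,15$, so $p$ is Hurwitz. As $\alpha\to0$, $2\chi(s)$ tends to $2p(s)-s^5$, whose column is $1,2,12,\frac{21}2,-\frac97,30$. By the argument of Section~\ref{sec:counter}, the closed loop has an unbounded solution for every small $\alpha$.
\end{example}

\section{Proof of Theorem \ref{th:1}}
We begin with the spectrum of the unperturbed closed loop and show that it is stable. The disturbance is added last.

\subsection{Spectrum of the unperturbed system}
Following \cite{chitour}, put
\[
h=\alpha(\tau-t),\qquad z_i=x_i/h^{n-i+1}.
\]
Then \eqref{eq:pi} becomes $\pi=k^Tz$, where the constant vector $k$ is defined by
\begin{equation}
\label{eq:k}
\begin{split}
k^Tz={}&\sum_{j=1}^nc_j\sum_{i=1}^j\stirlingii{j-1}{i-1}(-\alpha)^{j-i}z_i\\
&-\sum_{i=2}^n\stirlingii{n}{i-1}(-\alpha)^{n-i+1}z_i.
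\end{split}
\end{equation}
With $\rho=\gamma/\gmin$, differentiation gives
\begin{equation}
\label{eq:z}
\left\{\begin{array}{lcl}
h\dot z_i&=&(n-i+1)\alpha z_i+z_{i+1},\quad i<n,\\
h\dot z_n&=&\alpha z_n+\rho k^Tz+f.
\end{array}\right.
\end{equation}
Write this as $h\dot z=Az+e_nf$. The matrix $A$ depends on neither $t$ nor $\tau$. It is polynomial in $\alpha$, so it is also defined at $\alpha=0$.

\begin{lemma}
\label{lem:1}
The eigenvalues of $A$ are the roots of $\chi$.
\end{lemma}
\begin{proof}
Let $s=\lambda-n\alpha$. The first $n-1$ rows of $Av=\lambda v$ read $v_{i+1}=(s+(i-1)\alpha)v_i$. Up to a scalar factor, this means
\[
v=[q_0(s),\dots,q_{n-1}(s)]^T.
\]
The last row then reads $\rho k^Tv=q_n(s)$. Applying \eqref{eq:stir} to each sum over $i$ in \eqref{eq:k}, we get
\[
k^Tv=\sum_{j=1}^nc_js^{j-1}-\bigl(s^n-q_n(s)\bigr)=q_n(s)-p(s).
\]
The last row is therefore equivalent to $p(s)-\theta q_n(s)=0$, which is $\chi(\lambda)=0$.
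\end{proof}

For $\alpha>0$, this is the classical computation of the indicial equation of a Cauchy--Euler equation, written in matrix form.

\subsection{Stability of the unperturbed system}

\begin{lemma}
\label{lem:2}
In each of the cases \emph{(a)--(c)}, $\chi$ is Hurwitz for every $\alpha\in[0,\bar\alpha]$.
\end{lemma}
\begin{proof}
If $Ev=sv$ with $v\neq0$, then $(\re s)\,v^*Pv=-\|v\|^2$, so $\re s\leq-1/\lmax(P)=-2n\bar\alpha$. Hence the roots of $a(\lambda)=p(\lambda-n\alpha)$ have real parts at most $-\delta$, where $\delta=n\bar\alpha\geq n\alpha$ and $\delta>0$.

(a) Here $\theta=0$, so $\chi=a$.

(b) Here $a(\lambda)=\prod_j(\lambda+\delta_j)$ with $\delta_j\geq\delta$. For $\re\lambda\geq0$ we have $|\lambda-j\alpha|\leq|\lambda+\delta_j|$, so $|\chi(\lambda)|\geq(1-\theta)|a(\lambda)|>0$.

(c) Let $a_i$ and $b_i$ be the coefficients of $\lambda^i$ in $a$ and $\chi$. Splitting $a$ into real linear and quadratic factors shows that $a_i\geq\binom ni\delta^{n-i}$. This is at least the modulus of the corresponding coefficient of $\prod_j(\lambda-j\alpha)$. Therefore $b_i\geq(1-\theta)a_i>0$, which settles $n\leq2$.

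For $n=3$, we have $a_1a_2>a_0$ by \eqref{eq:rh}, and $a_1\geq\alpha^2$. Thus
\begin{align*}
b_1b_2&\geq(1-\theta)a_1(a_2+6\theta\alpha)\\
&>(1-\theta)(a_0+6\theta\alpha^3)=b_3b_0.
\end{align*}

For $n=4$, we have $b_4=1-\theta$ and
\begin{align*}
b_3&=a_3+10\theta\alpha,&b_2&=a_2-35\theta\alpha^2,\\
b_1&=a_1+50\theta\alpha^3,&b_0&=a_0-24\theta\alpha^4.
\end{align*}
Write $a=(\lambda^2+\beta_1\lambda+\eta_1)(\lambda^2+\beta_2\lambda+\eta_2)$, where $\beta_i\geq8\alpha$ and $\eta_i\geq16\alpha^2$. Then $a_1=\beta_1\eta_2+\beta_2\eta_1\geq5\alpha^2a_3$, which gives $b_1/b_3\leq a_1/a_3$. Also, since $\eta_1^2+\eta_2^2\geq2a_0$,
\begin{align*}
\Delta:=a_2-\frac{a_0a_3}{a_1}&=\beta_1\beta_2+\frac{\beta_1\eta_2^2+\beta_2\eta_1^2}{a_1}\\
&\geq35\alpha^2+10\alpha\frac{a_0}{a_1}.
\end{align*}
Using $b_0/b_1\leq a_0/a_1$, and then \eqref{eq:rh} for $a$, we obtain
\begin{align*}
b_2-\frac{b_0b_3}{b_1}&\geq\Delta-\theta\Bigl(35\alpha^2+10\alpha\frac{a_0}{a_1}\Bigr)\\
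&\geq(1-\theta)\Delta>(1-\theta)\frac{a_1}{a_3}\geq\frac{b_4b_1}{b_3}.
\end{align*}
In both degrees, $\chi$ passes the test \eqref{eq:rh}.
\end{proof}

\subsection{State and controller boundedness of the perturbed system}
\label{sec:pert}
Since $\alpha\tau\leq1$, we have $h\leq\Lambda(t/\tau)\leq1$ on $[0,\tau)$. Consequently,
\begin{equation}
\label{eq:xz}
\|x\|\leq h\|z\|\leq\Lambda(t/\tau)\|z\|,
\end{equation}
and it suffices to bound $z$.

By Lemmas~\ref{lem:1} and~\ref{lem:2}, $A$ is Hurwitz. Let $Q$ solve $A^TQ+QA=-2\mathbb{I}_n$, and take $m,M>0$ with $m\mathbb{I}_n\leq Q\leq M\mathbb{I}_n$. Put $V=z^TQz$. By \eqref{eq:xz}, $|f|\leq\phi h\|z\|+\phi_0$, so almost everywhere
\begin{equation}
\label{eq:V}
\begin{split}
h\dot V&\leq-2\|z\|^2+2M\|z\|\bigl(\phi h\|z\|+\phi_0\bigr)\\
&\leq-(1-2M\phi h)\|z\|^2+M^2\phi_0^2.
\end{split}
\end{equation}
In particular, $\dot V\leq(2M\phi/m)V+M^2\phi_0^2/h$, so no solution escapes before $\tau$.

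\emph{Item 1.} For $t$ near $\tau$ we have $4M\phi h\leq1$, and \eqref{eq:V} gives
\[
h\dot V\leq-\frac{V-2M^3\phi_0^2}{2M}.
\]
Thus $(V-2M^3\phi_0^2)h^{-1/(2M\alpha)}$ is nonincreasing there, and $\limsup_{t\to\tau^-}V\leq2M^3\phi_0^2$. By \eqref{eq:xz}, the bound \eqref{eq:attr} holds with any $\varsigma>\phi_0\sqrt{2M^3/m}$. It also follows that $z$, and hence $\pi=k^Tz$, is bounded on $[0,\tau)$.

\emph{Item 2.} If $\phi_0=0$, then $V(t)\leq e^{2M\phi\tau/m}V(0)$. Also, $\|z(0)\|\leq(\alpha\tau)^{-n}\|x_0\|$. By \eqref{eq:xz}, the bound \eqref{eq:stab} holds on $[0,\tau)$ with any
\[
\sigma>(\alpha\tau)^{-n}e^{M\phi\tau/m}\sqrt{M/m}.
\]
Hence $x(\tau)=0$. For $t\geq\tau$ we have $\|\dot x\|\leq(1+\phi)\|x\|$, so $x$ remains zero by Gronwall's inequality.

\emph{Uniformity.} The matrix $A$ is Hurwitz on the whole compact interval $0\leq\alpha\leq\bar\alpha$. So $Q$ is positive definite and continuous in $\alpha$ there. One pair $m,M$, and hence one $\varsigma$, therefore serves all $\alpha$ and $\tau$ satisfying \eqref{eq:alpha}.\hfill$\square$

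\section{Proof of Theorem \ref{th:2}}

\subsection{Exactness of the root criterion}
The proofs of items 1 and 2 in Section~\ref{sec:pert} use only Assumption~\ref{ass:1}, the bound $\alpha\tau\leq1$, and the Hurwitz property of $A$. By Lemma~\ref{lem:1}, they apply whenever $\chi$ is Hurwitz.

If $\chi$ is not Hurwitz, then $w^TA=\lambda w^T$ for some complex $w\neq0$ and some $\lambda$ with $\re\lambda\geq0$. Here $w_n\neq0$, because otherwise columns $n,n-1,\dots,2$ of this equation would give $w_{n-1}=\dots=w_1=0$ in turn. In the variable $\kappa=-\alpha^{-1}\ln(1-t/\tau)\in[0,\infty)$, the scalar $y=w^Tz$ satisfies
\[
dy/d\kappa=\lambda y+w_nf.
\]
If $\re\lambda>0$, take $f=0$ and $y(0)\neq0$. If $\re\lambda=0$, take the resonant disturbance $f=\cos(|\lambda|\kappa)$. In both cases $y$, and hence $z$, is unbounded.

On the other hand, \eqref{eq:attr} would give $x(\tau^-)=0$ and $x_n=O(h)$. From $x_i(t)=-\int_t^\tau x_{i+1}$ we would get $x_i=O(h^{n-i+1})$ for all $i$, so $z$ would be bounded. Thus \eqref{eq:attr} fails, which proves item 1.

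\subsection{Unbounded solutions for orders five and higher}
\label{sec:counter}
Let $n\geq5$ and $0<\theta<1$, and put
\[
p_0(s)=s^{n-5}(s+1)(s^2+1)^2.
\]
Then $p(s)=p_0(s+\varepsilon)$ is Hurwitz for every $\varepsilon>0$. As $(\varepsilon,\alpha)\to(0,0)$, the polynomial $\chi$ keeps its leading coefficient $1-\theta$ and tends to
\[
\lambda^{n-5}\left[(1-\theta)\lambda^5+\lambda^4+2\lambda^3+2\lambda^2+\lambda+1\right].
\]
The first Routh column of the bracket is
\[
1-\theta,\quad1,\quad2\theta,\quad3/2,\quad-\theta/3,\quad1,
\]
so the bracket has a root with positive real part. By continuity of roots, we can fix $\varepsilon>0$ such that, for all small $\alpha$, $\chi$ has a root $\lambda$ with $\re\lambda>n\alpha$.

Let $v$ be the eigenvector from the proof of Lemma~\ref{lem:1}, which has $v_1=1$. For $f=0$, the function $z=h^{-\lambda/\alpha}v$ is a complex solution of \eqref{eq:z}, and
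\[
|x_1|=h^{\,n-(\re\lambda)/\alpha}\to\infty\quad\text{as }t\to\tau^-.
\]
Its real or imaginary part gives a real solution with $x_1$ unbounded. This proves item 2.\hfill$\square$

\begin{remark}
The step that fails in \cite[Section~IV-B]{sa} is the estimate $\|s(\xi,t)\|\leq n!\,\alpha\|\xi\|$, in the notation used there. The sum defining $s(\xi,t)$ contains $\xi_{n+1}=\dot\xi_n$ with coefficient one, so it is not of order $\alpha$. This sum enters the dynamics with the factor $\theta$, and so the error has no effect when $\gamma=\gmin$.
\end{remark}

\section{Conclusions}
For $\alpha\tau\leq1$, the robust linear decay of the PTC of \cite{sa} has been shown to depend only on the roots of the polynomial \eqref{eq:chi}. This yields a short proof of the theorem of \cite{sa}, in the sense of Definition~\ref{def:1}, for exactly those orders and gains at which it is true. From order five on, an uncertain gain restricts the choice of design poles, and real negative poles remain a valid choice. Time-varying input gains are not covered by the spectral argument and are left for further work.

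\begin{thebibliography}{9}
\bibitem{song}
Y.~Song, Y.~Wang, J.~Holloway, and M.~Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.

\bibitem{sa}
A.~Shakouri and N.~Assadian, ``Prescribed-time control with linear decay for nonlinear systems,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~313--318, 2022, arXiv:2104.07147.

\bibitem{sa2}
A.~Shakouri and N.~Assadian, ``A framework for prescribed-time control design via time-scale transformation,'' \emph{IEEE Control Systems Letters}, 2021, arXiv:2112.08496.

\bibitem{chitour}
Y.~Chitour, R.~Ushirobira, and H.~Bouhemou, ``Stabilization for a perturbed chain of integrators in prescribed time,'' \emph{SIAM Journal on Control and Optimization}, vol.~58, no.~2, pp.~1022--1048, 2020, arXiv:1908.06782.

\bibitem{comtet}
L.~Comtet, \emph{Advanced Combinatorics}. Dordrecht: Reidel, 1974.

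\bibitem{gantmacher}
F.~R. Gantmacher, \emph{The Theory of Matrices}, vol.~2. New York: Chelsea, 1959.
\end{thebibliography}

\end{document}
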